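# Bias-Free Greedy Deployment of Wide Neural Networks against Weakly Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction with a non-convex loss, SGD with greedy deployment (SGD-GD) is known to approach stationarity up to a bias set by the strength $\epsilon$ of the distribution shift. We show that width removes this bias when agents best respond to the model. We assume smooth periodic data and a smooth, strongly convex manipulation cost, all unknown to the learner. The model is a two-layer tanh network in the kernel scaling, with a symmetric heavy-tailed initialization and width at least the number $T$ of iterations.

For every $\epsilon$ below a threshold independent of the width and of $T$, unmodified SGD-GD drives the average stationarity measure to zero at rate $O(T^{-1/2})$, with high probability. Its average performative risk converges to the Bayes risk of the *unmanipulated* data. A typical iterate is therefore nearly stable and nearly optimal among all predictors.

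With label-dependent costs or one-step gradient responses, such networks reach stationarity $O(\epsilon^k)$ for any prescribed $k$ and small $\epsilon$. Finally, attaining the Bayes risk requires some restriction on $\epsilon$. For quadratic cost and a family of examples we find the exact threshold, and we show that SGD-GD on histograms works up to it.

## 1 Introduction

People who are scored by a classifier have reason to change the features they show it. A lender or a spam filter is then trained on data shaped by its own predictions. Perdomo et al. [2020] model this through a distribution $\mathcal D(\theta)$ that depends on the deployed parameter, and through the performative risk
$$V(\theta)=\mathbb E_{Z\sim\mathcal D(\theta)}[\ell(\theta;Z)].$$
A learner who ignores the dependence runs SGD-GD [Mendler-Dünner et al., 2020]:
$$\theta_{t+1}=\theta_t-\gamma\nabla\ell(\theta_t;Z_{t+1}),\qquad Z_{t+1}\sim\mathcal D(\theta_t).\tag{1}$$

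Li and Wai [2024] analyzed (1) for non-convex losses. Let $J(\theta;\theta')=\mathbb E_{Z\sim\mathcal D(\theta')}[\ell(\theta;Z)]$, and let $\nabla J$ be its gradient in the first argument. They call $\theta$ a $\delta$-stationary performative stable ($\delta$-SPS) solution if $\|\nabla J(\theta;\theta)\|^2\le\delta$. Their bound on this measure is $O(T^{-1/2})$ plus a bias of order $\epsilon$, which lazy deployment reduces to order $\epsilon^2$.

They also trained a tanh network against agents who trade a lower score against a quadratic cost. The predicted dependence on $\epsilon$ did not appear. They suspected the response model and left its study open. This raises two questions. Does the bias survive for an expressive network facing such agents? And is the resulting predictor any good? We answer both for wide networks and small $\epsilon$.

| Work | Model or loss | Shift | Algorithm | Guarantee |
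|---|---|---|---|---|
| Mendler-Dünner et al. [2020] | strongly convex | small $W_1$ sensitivity | SGD-GD | stable model |
| Mofakhami et al. [2023] | network | small $\chi^2$ sensitivity | exact retraining | stable model |
| Li and Wai [2024] | smooth non-convex | $W_1$ or TV sensitive | SGD-GD | $O(T^{-1/2}+\epsilon)$-SPS |
| Farina and Perdomo [2026] | admits low regret | arbitrary | no-regret | stable mixture |
| **Theorem 2** | wide network | weak best response | SGD-GD | $O(T^{-1/2})$-SPS, Bayes risk |
| **Theorem 3** | wide network | weak mixed responses | SGD-GD | $O(\epsilon^k)$-SPS |

*Table 1: Comparison of guarantees. Our results assume smooth periodic data.*

**Related Works.** Convergence to a single stable model is usually proved by making retraining a contraction, in parameter space [Perdomo et al., 2020] or in function space [Mofakhami et al., 2023]. Hardt [2026] allows strong feedback through bounded linear operators on predictors. These arguments do not cover our setting, because agents react to the *derivative* of the predictor and the feedback operator is unbounded. For general shifts, finding a stable model is PPAD-hard [Anagnostides et al., 2026], although stable mixtures can be learned [Farina and Perdomo, 2026].

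The response model comes from strategic classification [Hardt et al., 2016]. Trachtenberg and Rosenfeld [2025] show that manipulation limits the curvature of attainable decision boundaries. Our Theorem 5 is a related obstruction for scores. The predictor to which SGD-GD converges is a separating signaling equilibrium. Such equilibria have long been described by differential equations [Riley, 1979; Quinzii and Rochet, 1985; Kartik et al., 2007]. Our contribution is to show that ordinary training finds one.

We use several known tools:

- the energy identity for first-order equations [Friedrichs, 1958];
- the near-linearity of wide networks [Jacot et al., 2018; Chizat et al., 2019], and the comparator analysis of SGD built on it [Cao and Gu, 2019; Ji and Telgarsky, 2020];
- ridgelet representations [Murata, 1996; Candès, 1999].

**Our Contributions.**

- We show that under weak best response the unbounded part of the feedback is a transport term, which is skew-symmetric up to $O(\epsilon)$. This gives SGD-GD a time-invariant Lyapunov function.
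- For wide two-layer networks and small $\epsilon$, we deduce bias-free convergence and global performative optimality (Theorems 1 and 2).
- For more general weak responses, we reach the level $O(\epsilon^k)$ for any fixed $k$ (Theorem 3).
- For quadratic cost, we give an explicit range of $\epsilon$ in which SGD-GD on histograms attains the Bayes risk. For a family of examples, no predictor attains it at larger $\epsilon$ (Theorems 4 and 5).

§2 sets up the model, §3 contains the main results, and §4 and §5 give the extensions.

**Notations.** Let $\mathbb T=\mathbb R^p/\mathbb Z^p$. Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R^p$. We write $\|\cdot\|$ for the Euclidean or operator norm. The $L^2$, Sobolev and $C^j$ norms on $\mathbb T$ are $\|\cdot\|_2$, $\|\cdot\|_{H^j}$ and $\|\cdot\|_{C^j}$. The constant $C$ may change between lines, and never depends on $T$ or on the number of parameters.

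## 2 Stable Predictors under Strategic Response

An agent has true features $\bar x\in\mathbb T$ with density $\mu$, and a label $y\in\{0,1\}$ with $\mathbb P(y=1\mid\bar x)=\eta(\bar x)$. A predictor is a lower semicontinuous function $f:\mathbb T\to[0,1]$. When $f$ is deployed, the agent reports
$$x\in\operatorname*{argmin}_{x'\in\mathbb R^p}\ f(x')+\epsilon^{-1}c(\bar x,\bar x-x').\tag{2}$$
Ties are broken by a measurable rule that ignores $y$. The learner sees only $Z=(x,y)$. The model of Li and Wai has $c(\bar x,z)=\|z\|^2/2$.

**A1.** The functions $\mu,\eta$ are $C^\infty$, with $\mu\ge\mu_0>0$ and $0<\eta<1$.

**A2.** The cost $c$ is $C^\infty$ on $\mathbb T\times\mathbb R^p$, with $\nabla_z^2c\succeq I$ and $\nabla_zc(\bar x,0)=0$.

Until §5, the model is $f_\theta=\operatorname{sig}(g_\theta)$, where $\operatorname{sig}(s)=1/(1+e^{-s})$, and $\ell$ is the cross-entropy. Thus
$$\nabla\ell(\theta;x,y)=(f_\theta(x)-y)\nabla_\theta g_\theta(x).$$

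We also write $V(f)$ and $J(f';f)$ for arbitrary predictors. Let $V^\star$ be the Bayes risk of predicting $y$ from $\bar x$. A report carries no information about $y$ beyond $\bar x$, so $J(f';f)\ge V^\star$ always. Consequently,
$$V(f)-V^\star\ \ge\ \max\Big\{V(f)-\inf_{f'}J(f';f),\ \ V(f)-\inf_{f'}V(f')\Big\}.\tag{3}$$
A small excess risk therefore certifies both stability and optimality among all predictors.

**Lemma 1.** *Assume A1 and A2. There are $r_0\in(0,1]$ and a smooth function $H$ on $\mathbb T\times\{\|v\|\le r_0\}$, with $H(x,0)=\eta(x)$, such that the following holds. Let $\|f\|_{C^3}\le B$, and let $\epsilon$ be small depending on $B$. Then the reports have a density $\rho_f$ with $\|\rho_f-\mu\|_{C^1}\le C\epsilon$, and*
$$\mathbb E[y\mid x]=H(x,\epsilon\nabla f(x)).$$

Stability of a smooth predictor is thus a Hamilton–Jacobi equation.

**Lemma 2.** *Assume A1 and A2, and fix $K\ge3$. For all small $\epsilon$, the equation*
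$$f(x)=H(x,\epsilon\nabla f(x))\tag{4}$$
*has a unique $C^1$ solution $f_\epsilon$. It satisfies $\|f_\epsilon-\eta\|_{C^K}\le C_K\epsilon$.*

Both lemmas are proved in §A. We write $g_\epsilon=\operatorname{sig}^{-1}(f_\epsilon)$.

The response model alone does not remove the bias, as the next example shows.

**Example.** Take $p=1$, $\mu\equiv1$, $\eta\equiv1/2$ and quadratic cost. Let $f_\theta(x)=F(x-\theta)$, where $F$ has mean $1/2$ and $F'(x)=\beta(\cos2\pi x+\cos4\pi x)$. If $\epsilon\|F''\|_\infty<1$, the report density is $1+\epsilon F''(x-\theta)$. With $\psi(s)=(s-\frac12)/(s(1-s))$, integration by parts gives
$$\nabla J(\theta;\theta)=-\int\psi(F)F'(1+\epsilon F'')=\frac\epsilon2\int\psi'(F)(F')^3=\epsilon\Big(\frac32\beta^3+O(\beta^5)\Big).$$
For small fixed $\beta$, every $\theta$ has SPS measure of order $\epsilon^2$.

## 3 Main Results

Let $f=\operatorname{sig}(g)$ and $d=f-f_\epsilon$. By Lemma 1 and (4), the residual $r(x)=f(x)-\mathbb E[y\mid x]$ is exactly
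$$r=d-\epsilon\langle b,\nabla d\rangle,\qquad b(x)=\int_0^1\nabla_vH\big(x,\epsilon\nabla f_\epsilon+\tau\epsilon\nabla d\big)\,\mathrm d\tau.\tag{5}$$
Exact retraining replaces $d$ by $\epsilon\langle b,\nabla d\rangle$. Wherever $b\neq0$, this amplifies rapid oscillations along $b$, however small $\epsilon$ is. In the analysis of a gradient step, however, $r$ is integrated against a multiple of $d$. The derivative can then be moved off $d$.

**Lemma 3.** *Assume A1 and A2, and fix $B$ and an integer $k\ge3$. There are $\epsilon_0,C>0$ such that, for $\epsilon\le\epsilon_0$, $\|g\|_{C^k}\le B$ and $\varphi\in H^1$,*
$$\int\rho_f\,r\,(g-g_\epsilon)\ge\mu_0\|d\|_2^2,\tag{6}$$
$$\Big|\int\rho_f\,r\,\varphi\Big|\le C\|d\|_2\|\varphi\|_{H^1},\tag{7}$$
$$V(f)-V^\star\le C\|d\|_2^{2(k-1)/k}.\tag{8}$$

*Proof.* Write $g-g_\epsilon=\omega d$, where
$$\omega=\Big(\int_0^1\operatorname{sig}'\big(g_\epsilon+\tau(g-g_\epsilon)\big)\,\mathrm d\tau\Big)^{-1}\ge4.$$
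By Lemmas 1 and 2, the functions $\rho_f,\omega,b$ are bounded in $C^1$, uniformly in small $\epsilon$, and $\rho_f\ge\mu_0/2$. Since $d\,\nabla d=\frac12\nabla(d^2)$, integration by parts gives
$$\int\rho_f\,\omega\,d\,r=\int d^2\Big(\rho_f\omega+\frac\epsilon2\operatorname{div}(\rho_f\omega b)\Big)\ge(2\mu_0-C\epsilon)\|d\|_2^2.$$
This proves (6). In the same way,
$$\int\rho_fr\varphi=\int d\,\big(\rho_f\varphi+\epsilon\operatorname{div}(\rho_f\varphi b)\big),$$
which proves (7).

For (8), the proof of Lemma 1 shows that $\eta(\bar x)=H(x,\epsilon\nabla f(x))$ for every agent. Since $f$ is bounded away from $0$ and $1$,
$$V(f)-V^\star=\mathbb E\,\mathrm{KL}\big(\eta(\bar x)\,\|\,f(x)\big)\le\int\frac{\rho_fr^2}{f(1-f)}\le C\|d\|_{H^1}^2.$$
Now use $\|d\|_{H^1}\le C\|d\|_2^{1-1/k}\|d\|_{H^k}^{1/k}$ and $\|d\|_{H^k}\le C$. ∎

### 3.1 A Sufficient Condition for Bias-Free Convergence

We transfer (6) to parameter space using a condition on the architecture, relative to a target $g^\star$. The condition does not require convexity of the loss.

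**N$(B,R,\alpha)$.** There is $\theta^\circ$ with $\|\theta_0-\theta^\circ\|\le R/2$ such that, whenever $\|\theta-\theta^\circ\|\le R$:

1. $\|g_\theta\|_{C^k}\le B$, and $\|\langle\nabla_\theta g_\theta,e\rangle\|_{C^1}\le B$ for every unit vector $e$;
2. $E_\theta:=g_\theta+\langle\nabla_\theta g_\theta,\theta^\circ-\theta\rangle-g^\star$ satisfies $\|E_\theta\|_{H^1}\le\alpha$.

**Theorem 1.** *Assume A1 and A2, and fix $k\ge3$, $B$ and $R$. There are $\epsilon_0,c_0,C>0$ with the following property. Let $\epsilon\le\epsilon_0$, let N$(B,R,\alpha)$ hold with $g^\star=g_\epsilon$, let $\delta\in(0,1/2]$, and take*
$$\gamma\le c_0\min\Big\{\frac1{\sqrt{T\log(1/\delta)}},\ \frac1{T\alpha^2}\Big\}.$$
*With probability at least $1-\delta$, the iterates of (1) satisfy*
$$\frac1T\sum_{t<T}\|\nabla J(\theta_t;\theta_t)\|^2\le\frac C{\gamma T},\qquad\frac1T\sum_{t<T}\big(V(\theta_t)-V^\star\big)\le\frac C{(\gamma T)^{(k-1)/k}}.$$

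*Proof.* For $\|\theta-\theta^\circ\|\le R$, we have $\nabla J(\theta;\theta)=\int\rho_{f_\theta}r\,\nabla_\theta g_\theta$. By (6), (7) and Young's inequality,
$$\langle\nabla J(\theta;\theta),\theta-\theta^\circ\rangle=\int\rho_{f_\theta}r\,(g_\theta-g_\epsilon-E_\theta)\ge\frac{\mu_0}2\|d\|_2^2-C\alpha^2.\tag{9}$$

Let $t_*$ be the first time that $\|\theta_t-\theta^\circ\|>R$. For $t<t_*$, define
$$\xi_{t+1}=\langle\nabla J(\theta_t;\theta_t)-\nabla\ell(\theta_t;Z_{t+1}),\theta_t-\theta^\circ\rangle,$$
and set $\xi_{t+1}=0$ afterwards. Inside the ball, $\|\nabla\ell\|\le B$. Hence the $\xi_t$ are martingale differences bounded by $2BR$. By the maximal Azuma inequality, with probability at least $1-\delta$, all their partial sums up to time $T$ are at most $2BR\sqrt{2T\log(1/\delta)}$.

On this event, expand $\|\theta_{t+1}-\theta^\circ\|^2$, apply (9) and sum. With $d_s=f_{\theta_s}-f_\epsilon$, for every $t\le\min\{t_*,T\}$ we get
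$$\|\theta_t-\theta^\circ\|^2+\gamma\mu_0\sum_{s<t}\|d_s\|_2^2\le\frac{R^2}4+2C\gamma T\alpha^2+\gamma^2TB^2+4\gamma BR\sqrt{2T\log(1/\delta)}.$$
For small $c_0$, the right side is at most $R^2$. Therefore $t_*>T$, and
$$\frac1T\sum_{t<T}\|d_t\|_2^2\le\frac{R^2}{\mu_0\gamma T}.$$

Applying (7) to $\varphi=\langle\nabla_\theta g_{\theta_t},e\rangle$ gives $\|\nabla J(\theta_t;\theta_t)\|\le C\|d_t\|_2$, which proves the first bound. The second follows from (8) and Jensen's inequality. ∎

### 3.2 Convergence of SGD-GD with Wide Networks

Encode the periodic input as $\phi(x)=(\cos2\pi x_j,\sin2\pi x_j)_{j\le p}\in\mathbb R^{2p}$. For even $m$, consider
$$g_\theta(x)=\frac1{\sqrt m}\sum_{i=1}^ma_i\tanh\big(\langle w_i,\phi(x)\rangle+s_i\big).\tag{10}$$
All parameters $(a_i,w_i,s_i)$ are trained, so the loss is non-convex.

Fix an integer $k\ge3$ and $\nu>4k$. To initialize, draw $m/2$ independent pairs $(w,s)$ from the Student-type density
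$$\pi(w,s)\propto(1+\|w\|^2+s^2)^{-(2p+1+\nu)/2}.$$
Use each pair twice, once with $a=1$ and once with $a=-1$. Then $g_{\theta_0}=0$.

**Lemma 4.** *There is $K=K(p,\nu)$ such that, for every $M$, there are $B,R,C$ with the following property. For every even $m$ and every $g^\star$ with $\|g^\star\|_{C^K}\le M$, condition N$(B,R,Cm^{-1/4})$ holds with probability at least $1-C/\sqrt m$.*

The proof is in §B. We can now state the main result.

> **Theorem 2.** *Assume A1 and A2, and use the network and initialization above. There are $\epsilon_0,c_1,C>0$, depending only on $p,\mu,\eta,c,k,\nu$, such that the following holds. Let $\epsilon\le\epsilon_0$, $\delta\in(0,1/2]$, $m\ge T$ and $\gamma=c_1/\sqrt{T\log(1/\delta)}$. With probability at least $1-\delta-C/\sqrt m$, SGD-GD satisfies*
> $$\frac1T\sum_{t<T}\|\nabla J(\theta_t;\theta_t)\|^2\le C\sqrt{\frac{\log(1/\delta)}T},\tag{11}$$
> $$\frac1T\sum_{t<T}\big(V(\theta_t)-V^\star\big)\le C\Big(\frac{\log(1/\delta)}T\Big)^{\frac12-\frac1{2k}}.\tag{12}$$

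*Proof.* Take $K$ from Lemma 4. By Lemma 2, $\|g_\epsilon\|_{C^K}\le M$ for all small $\epsilon$, with $M$ independent of $\epsilon$. Lemma 4 then supplies $B$ and $R$, independent of $\epsilon$ and $m$, together with $\alpha^2\le C/\sqrt m\le C/\sqrt T$. Apply Theorem 1 with these $B$ and $R$, and choose $c_1$ small enough for both step size conditions. ∎

Neither bound has a bias term, although $\epsilon>0$ is fixed and each deployment provides one noisy sample. The algorithm uses no projection and no estimate of the cost. By (3) and (12), a typical iterate cannot be improved appreciably by retraining over any model class, or by a learner who knows $c$ and anticipates the agents.

**Remark 1.** The exponents do not depend on $p$, but $C$ and $\epsilon_0$ do. The polynomial tails of $\pi$ allow the tangent features to represent $g_\epsilon$, for which Lemma 2 controls only finitely many derivatives. The experiment of Li and Wai uses a finite dataset, a deeper network, Gaussian initialization and large values of $\epsilon$. Theorem 2 gives a mechanism for their observation but does not cover that exact configuration.

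## 4 Extension: Heterogeneous and Inexact Responses

In spam filtering, only one class may manipulate. Agents may also replace (2) by one gradient step, as in the implementation of Li and Wai. We cover both cases.

**A3.** There are finitely many groups $j$, each with a label $y_j\in\{0,1\}$ and a $C^\infty$ sub-density $\mu_j\ge0$. Here $\mu=\sum_j\mu_j$ and $\eta\mu=\sum_jy_j\mu_j$. Each group either follows (2) with its own cost satisfying A2, or reports $x=\bar x-\epsilon\kappa_j\nabla f(\bar x)$ for some $\kappa_j\in[0,1]$.

> **Theorem 3.** *Assume A1 and A3. With the network and parameter choices of Theorem 2, and with constants that now also depend on the groups, (11) holds with the same probability whenever $\epsilon\le\epsilon_0$ and $T\le\epsilon^{-2k}$. In particular, for fixed $\delta$ and $T=\lfloor\epsilon^{-2k}\rfloor$, the average SPS measure is $O(\epsilon^k)$.*

The proof is in §C. Identity (5) is no longer available. Instead, weak feedback can dominate only at high frequencies, where the smooth iterates have little energy.

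## 5 Extension: A Sharp Threshold for Quadratic Cost

How much manipulation can be tolerated? We now take $c(\bar x,z)=\|z\|^2/2$ and the squared loss $\frac12(f(x)-y)^2$. The excess risk is then $\frac12\mathcal E(f)$, where
$$\mathcal E(f)=\mathbb E\big(f(x)-\eta(\bar x)\big)^2.$$
Let $G=\sup\|\nabla\eta\|$, $q=\sup\|\nabla^2\eta\|$ and $S=\sup\|\nabla\log\mu\|$.

We obtain an explicit range of $\epsilon$ for histograms. Divide $\mathbb T$ into $n^p$ closed cubes $Q_j$ of side $h=1/n$, and let $f_\theta(x)=\min\{\theta_j:x\in Q_j\}$. Assign each report to a cell attaining this minimum. SGD-GD updates that cell by $\theta_j\leftarrow\theta_j-\gamma(\theta_j-y)$.

> **Theorem 4.** *Assume A1, $4\epsilon q<1$ and $\epsilon(pq+GS)<1$. Start from $\theta_0=0$, with $n=\lfloor(T/\log T)^{1/(p+4)}\rfloor$ and $\gamma=h^3/(8\log T)$. For all large $T$,*
> $$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(f_{\theta_t})\le C\Big(\frac{\log T}T\Big)^{1/(p+4)},$$
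> *where $C$ depends on $p,\mu,\eta,\epsilon$.*

> **Theorem 5.** *Assume A1. If $4\epsilon\,\lambda_{\max}(\nabla^2\eta(x_0))>1$ at every global minimizer $x_0$ of $\eta$, then $\inf_f\mathcal E(f)>0$, where the infimum is over all predictors.*

The proofs are in §D and §E. By Pinsker's inequality, Theorem 5 also applies to the cross-entropy. Thus (12) cannot hold for all $\epsilon$.

The two theorems match when $p\le4$, $\mu\equiv1$ and $\eta(x)=\frac12-\beta\cos2\pi x_1$ with $0<\beta<\frac12$. For $\epsilon<1/(4q)$, SGD-GD on histograms attains the Bayes risk in the limit. For $\epsilon>1/(4q)$, no method does.

## 6 Conclusions

For smooth periodic data and weakly best-responding agents, the bias of SGD-GD depends on the model class. It can persist for a small class and vanishes for the wide networks (10), where SGD-GD also recovers the Bayes risk of the unmanipulated data. We have not determined the largest admissible $\epsilon$ for networks. Training outside the kernel regime, and the behavior of (1) beyond the threshold of Theorem 5, also remain open.

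## A Proofs of Lemmas 1 and 2

**Lemma 1.** By A2, the map $\nabla_zc(\bar x,\cdot)$ has a smooth inverse $\Lambda(\bar x,\cdot)$, with $\Lambda(\bar x,0)=0$. For small $r_0$ and $\|v\|\le r_0$, the map $\bar x\mapsto\bar x-\Lambda(\bar x,v)$ is $C^1$-close to the identity. Let $\Psi(\cdot,v)$ be its inverse, and set $H=\eta\circ\Psi$. The map $\Psi$ is jointly smooth and $\Psi(x,0)=x$.

A minimizer in (2) exists. Its first-order condition is $x=\bar x-\Lambda(\bar x,\epsilon\nabla f(x))$, or equivalently
$$\bar x=S_f(x):=\Psi(x,\epsilon\nabla f(x)).$$
Since $\|S_f-\mathrm{id}\|_{C^2}\le C\epsilon$, the map $S_f$ is a diffeomorphism for small $\epsilon$. The report is therefore $S_f^{-1}(\bar x)$. Hence $\rho_f=(\mu\circ S_f)\det\nabla S_f$ and $\mathbb E[y\mid x]=\eta(S_f(x))$, which gives both claims. ∎

**Lemma 2.** Two $C^1$ solutions have equal gradients at the extrema of their difference. By (4), they have equal values there. This proves uniqueness.

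For existence, we construct the gradient first, as in the theory of invariant manifolds [Fenichel, 1971]. Let $\mathcal P$ be the set of periodic vector fields with $W^{K+1,\infty}$ norm at most $M$, where $M$ is chosen below and $\epsilon M\le r_0$. This set is complete in the uniform norm. For $P\in\mathcal P$, put
$$a(x)=(\nabla_xH)(x,\epsilon P(x)),\qquad b(x)=(\nabla_vH)(x,\epsilon P(x)).$$
Let $\Phi_s$ be the flow of $b$, and define
$$\mathcal TP(x)=\int_0^\infty e^{-t}a(\Phi_{\epsilon t}(x))\,\mathrm dt.$$

Since $\epsilon M\le1$, the fields $a,b$ are bounded in $W^{K+1,\infty}$ independently of $M$ and $\epsilon$. The chain rule and Grönwall's inequality give $\|a\circ\Phi_s\|_{W^{K+1,\infty}}\le Ae^{As}$, with $A$ also independent of $M$ and $\epsilon$. Choose $M=2A$. For $\epsilon A\le1/2$, the map $\mathcal T$ preserves $\mathcal P$.

Replacing $P$ by $Q$ changes $a$ and $b$ uniformly by at most $C\epsilon\|P-Q\|_\infty$. It changes $\Phi_s$ by at most $C\epsilon se^{Cs}\|P-Q\|_\infty$. Thus $\mathcal T$ is a contraction for small $\epsilon$. Let $P$ be its fixed point. Differentiating $P(\Phi_{\epsilon t}(x))$ at $t=0$ gives
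$$P=a+\epsilon(b\cdot\nabla)P.$$

Set $f_\epsilon(x)=H(x,\epsilon P(x))$, so that $\|f_\epsilon-\eta\|_{C^K}\le C\epsilon$. It remains to show that $E=\nabla f_\epsilon-P$ vanishes. We have
$$E_i=\epsilon\sum_jb_j(\partial_iP_j-\partial_jP_i)=\epsilon\sum_jb_j(\partial_jE_i-\partial_iE_j).$$
Antisymmetry gives $\langle b,E\rangle=0$. Differentiating this identity yields
$$E_i=\epsilon\langle b,\nabla E_i\rangle+\epsilon\sum_jE_j\partial_ib_j.$$
Multiply by $E_i$, sum over $i$, and evaluate at a maximum of $\|E\|^2$. The first term vanishes there, so $\|E\|^2\le C\epsilon\|E\|^2$. Hence $E=0$ for small $\epsilon$. ∎

## B Proof of Lemma 4

**Representation.** Let $D=2p$, fix an integer $n\ge D+1+\nu$, and set $K=2n$. Using polar coordinates in each coordinate pair and a radial cutoff, write $g^\star=F\circ\phi$. Here $F$ is supported in a fixed ball of $\mathbb R^D$, and $\|F\|_{C^K}\le CM$. Each derivative of its Fourier transform $\hat F$ is $O((1+\|w\|)^{-K})$.

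Let
$$\varsigma(\tau)=\int\tanh'(s)e^{-\mathrm i\tau s}\,\mathrm ds=\frac{\pi\tau}{\sinh(\pi\tau/2)}>0.$$
Choose $\chi\in C_c^\infty(1,2)$ with $(2\pi)^D\int\chi(\tau)\varsigma(\tau)\tau^{-D}\mathrm d\tau=1$, and define
$$A(w,s)=\int\chi(\tau)\hat F(\tau w)e^{-\mathrm i\tau s}\,\mathrm d\tau.$$
Integrating by parts $n$ times in $\tau$ gives
$$|A(w,s)|\le C(1+|s|)^{-n}(1+\|w\|)^{n-K}\le C\pi(w,s).$$
Integration in $s$, followed by Fourier inversion in $w$, gives
$$\iint A(w,s)\tanh'(\langle w,z\rangle+s)\,\mathrm ds\,\mathrm dw=\iint\chi(\tau)\varsigma(\tau)\hat F(\tau w)e^{\mathrm i\tau\langle w,z\rangle}\,\mathrm d\tau\,\mathrm dw=F(z).$$
Put $\zeta(w,s)=\operatorname{Re}A(w,s)/\pi(w,s)$. We can choose $R>0$, depending only on $M,p,\nu$, with $|\zeta|\le R/2$.

**Comparator.** From now on, $(a_i,w_i,s_i)$ denote the initial parameters. Obtain $\theta^\circ$ from $\theta_0$ by adding $a_i\zeta(w_i,s_i)/\sqrt m$ to each $s_i$. Then $\|\theta^\circ-\theta_0\|\le R/2$, and
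$$\hat g:=\langle\nabla_\theta g_{\theta_0},\theta^\circ-\theta_0\rangle=\frac1m\sum_i\zeta(w_i,s_i)\tanh'(\langle w_i,\phi\rangle+s_i).$$
This is an average of $m/2$ independent functions with mean $g^\star$ and bounded second moment in $H^1$. Hence $\mathbb E\|\hat g-g^\star\|_{H^1}^2\le C/m$.

Since $\nu>4k$, the variable $(1+\|w\|)^{2k}$ has finite variance. By the Markov and Chebyshev inequalities, with probability at least $1-C/\sqrt m$,
$$\|\hat g-g^\star\|_{H^1}\le m^{-1/4},\qquad\frac1m\sum_i(1+\|w_i\|)^{2k}\le C.\tag{13}$$

**Bounds on the ball.** Assume (13), and consider parameters within distance $2R$ of $\theta_0$. Omitting the factor $m^{-1/2}$, the first parameter derivatives of neuron $i$ have $C^k$ norm at most $C(1+\|w_i\|)^k$. By Cauchy–Schwarz and (13), $\|\langle\nabla_\theta g_\theta,e\rangle\|_{C^k}\le C$ for all unit $e$. Since $g_{\theta_0}=0$, we also have $\|g_\theta\|_{C^k}\le C$. This proves part 1 of N.

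The second parameter derivatives of neuron $i$ have $C^1$ norm at most $C(1+\|w_i\|)\le Cm^{1/4}$, by (13). The parameter Hessian of $g_\theta$ is block diagonal. Thus, for $\theta,\theta'$ in this ball,
$$\|g_{\theta'}-g_\theta-\langle\nabla_\theta g_\theta,\theta'-\theta\rangle\|_{C^1}\le Cm^{-1/4}.$$
Apply this with $\theta'=\theta^\circ$, once at $\theta$ and once at $\theta_0$. We obtain
$$\|E_\theta\|_{H^1}\le Cm^{-1/4}+\|\hat g-g^\star\|_{H^1}\le Cm^{-1/4},$$
which is part 2. ∎

## C Proof of Theorem 3

Let $\rho_{j,f}$ be the report sub-density of group $j$. Put $\rho_f=\sum_j\rho_{j,f}$ and
$$\mathcal R(f)=\mathbb E[y\mid x=\cdot\,]=\frac{\sum_jy_j\rho_{j,f}}{\rho_f}.$$

Fix $l\ge0$, let $f,f'$ lie in a bounded subset of $C^{l+3}$, and let $\epsilon$ be small. Both kinds of response map are diffeomorphisms within $C\epsilon$ of the identity in $C^{l+2}$. Therefore $\|\rho_{j,f}-\mu_j\|_{C^{l+1}}\le C\epsilon$.

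Along the path $f_\tau=f+\tau(f'-f)$, the reports of group $j$ move with a velocity field $v_\tau$.

- For best response, differentiating $S_{f_\tau}(x)=\bar x$ gives $v_\tau=-\epsilon(\nabla S_{f_\tau})^{-1}(\nabla_v\Psi)\nabla(f'-f)$.
- For a gradient step, $v_\tau$ is $-\epsilon\kappa_j\nabla(f'-f)$ composed with the inverse response map.

In both cases, $\|v_\tau\|_{H^{l+1}}\le C\epsilon\|f'-f\|_{H^{l+2}}$. The density bound above and the continuity equation $\partial_\tau\rho_{j,f_\tau}=-\operatorname{div}(\rho_{j,f_\tau}v_\tau)$ now give
$$\|\mathcal R(f)-\eta\|_{C^{l+1}}\le C\epsilon,\qquad\|\mathcal R(f)-\mathcal R(f')\|_{H^l}\le C\epsilon\|f-f'\|_{H^{l+2}}.\tag{14}$$

Let $f^\star=\mathcal R^k(\eta)$ be the $k$th iterate. Since $\eta$ is smooth, repeated use of (14) gives, for small $\epsilon$,
$$\|f^\star-\eta\|_{C^K}\le C\epsilon,\qquad\|\mathcal R(f^\star)-f^\star\|_2\le C\epsilon^{k+1}.$$
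Thus Lemma 4 applies to $g^\star=\operatorname{sig}^{-1}(f^\star)$.

Now let $f=\operatorname{sig}(g)$ with $\|g\|_{C^k}\le B$. Set $d=f-f^\star$ and $r=f-\mathcal R(f)$. For any fixed $\beta>0$, (14) with $l=0$, interpolation and Young's inequality give
$$\|r-d\|_2\le C\epsilon\|d\|_2^{1-2/k}+C\epsilon^{k+1}\le\beta\|d\|_2+C_\beta\epsilon^{k/2}.$$
As in Lemma 3, $g-g^\star=\omega d$ with $2\mu_0\le\rho_f\omega\le C$. Choosing $\beta$ small, we obtain
$$\int\rho_fr(g-g^\star)\ge\mu_0\|d\|_2^2-C\epsilon^k,\qquad\Big|\int\rho_fr\varphi\Big|\le C\big(\|d\|_2+\epsilon^{k/2}\big)\|\varphi\|_2.$$

Hence (9) holds with $\alpha^2+\epsilon^k$ in place of $\alpha^2$, and $\|\nabla J(\theta;\theta)\|^2\le C(\|d\|_2^2+\epsilon^k)$. For $m\ge T$ and $T\le\epsilon^{-2k}$, we have $\alpha^2+\epsilon^k\le C/\sqrt T$. The martingale argument of Theorem 1 then gives (11). ∎

## D Proof of Theorem 4

**Step 1: a reference predictor.** We use the control representation of a discounted Hamilton–Jacobi equation [Lions, 1982] and verify the facts we need.

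Consider periodic fields $P$ with $\|P\|\le G$ and Lipschitz constant at most $2q$. Let $\Phi_t$ be the flow of $\epsilon P$, and set
$$\mathcal TP(x)=\int_0^\infty e^{-t}\nabla\eta(\Phi_tx)\,\mathrm dt.$$
By Grönwall's inequality, $\mathcal TP$ has Lipschitz constant at most $q/(1-2\epsilon q)\le2q$, and
$$\|\mathcal TP-\mathcal TQ\|_\infty\le\frac{\epsilon q}{1-2\epsilon q}\|P-Q\|_\infty\le\frac12\|P-Q\|_\infty.$$
Let $P$ be the fixed point. Then $P_t=P(\Phi_tx)$ satisfies $\dot P_t=P_t-\nabla\eta(\Phi_tx)$.

For a Lipschitz path $\xi$, define
$$\mathcal A(\xi)=\int_0^\infty e^{-t}\Big(\eta(\xi_t)-\frac{\|\dot\xi_t\|^2}{2\epsilon}\Big)\mathrm dt,\qquad u(x)=\mathcal A(\Phi_\cdot x).$$
The difference $z_t=\Phi_tx'-\Phi_tx$ satisfies $\|z_t\|+\|\dot z_t\|\le Ce^{2\epsilon qt}\|x'-x\|$. Since $4\epsilon q<1$,
$$u(x')-u(x)=\int_0^\infty e^{-t}\big(\langle\nabla\eta(\Phi_tx),z_t\rangle-\langle P_t,\dot z_t\rangle\big)\mathrm dt+O(\|x'-x\|^2).$$
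The integrand equals $-\frac{\mathrm d}{\mathrm dt}(e^{-t}\langle P_t,z_t\rangle)$, so $\nabla u=P$. Differentiating $u(\Phi_tx)$ at $t=0$ gives
$$u-\frac\epsilon2\|\nabla u\|^2=\eta.\tag{15}$$

Differentiating $e^{-t}u(\xi_t)$ and using (15) shows that $u(\xi_0)\ge\mathcal A(\xi)$ for every path. Taking $\xi_t=\Phi_tx\pm z$ gives $u(x+z)+u(x-z)\ge2u(x)-q\|z\|^2$. Hence $\Delta u\ge-pq$ almost everywhere.

Define $f^\star(x)=\max_{\bar x}\{u(\bar x)-\|x-\bar x\|^2/(2\epsilon)\}$. The objective is strongly concave. Its maximizer solves $x=\bar x-\epsilon P(\bar x)$ and is Lipschitz in $x$. Thus $\nabla f^\star(x)=P(\bar x)$ is Lipschitz, and
$$f^\star(x)=\eta(x+\epsilon\nabla f^\star(x)),\qquad u(\bar x)=\min_x\Big\{f^\star(x)+\frac{\|x-\bar x\|^2}{2\epsilon}\Big\}.\tag{16}$$

**Step 2: the iterates stay below $f^\star+Ch$.** We separate the label noise as in Tsitsiklis [1994]. Start with $W=0$. At each visit to cell $j$, update
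$$W_j\leftarrow(1-\gamma/h)W_j+\gamma(y-\eta(\bar x)).$$
After any fixed number of visits, $W_j$ is a weighted sum of martingale differences bounded by one. (Use zero differences for visits that never occur.) The squared weights sum to at most $\gamma h=h^4/(8\log T)$. Azuma's inequality and a union bound over cells and visit counts give $\|W\|_\infty\le h^2$ throughout, with probability at least $1-2/T^2$. Work on this event.

Let $x_j$ be the center of $Q_j$, and set $D_j=\theta_j-W_j-f^\star(x_j)$. Suppose all $D_j\le U$, and an agent reports $x$ in cell $j$. Comparing $x$ with $x\pm he_i$ in (2) gives
$$\frac\epsilon h(\theta_j-\theta_{j-e_i})-h\le(\bar x-x_j)_i\le\frac\epsilon h(\theta_{j+e_i}-\theta_j)+h.$$
Moreover, $\theta_{j\pm e_i}-\theta_j\le U-D_j\pm h\,\partial_if^\star(x_j)+Ch^2$. Therefore
$$\|\bar x-x_j-\epsilon\nabla f^\star(x_j)\|\le C\frac{U-D_j}h+Ch.$$

The updated value is $D_j^+=D_j+\gamma(\eta(\bar x)-\theta_j+W_j/h)$. By (16), there is $C_1$, independent of $U$, such that
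$$U-D_j^+\ge\Big(1-\gamma-\frac{\gamma C_1}h\Big)(U-D_j)+\gamma(U-C_1h).$$
Take $U=C_1h$. For large $T$, the right side is nonnegative. Initially all $D_j\le0$, so induction gives $f_{\theta_t}\le f^\star+C_2h$ for all $t\le T$.

**Step 3: the mean residual controls the risk.** Suppose $f_\theta\le f^\star+C_2h$. Define
$$u_\theta(\bar x)=\min_x\Big\{f_\theta(x)+\frac{\|x-\bar x\|^2}{2\epsilon}\Big\},\qquad w=u-u_\theta.$$
By (16), $w\ge-C_2h$. The function $u_\theta$ is Lipschitz. Wherever it is differentiable, the envelope theorem gives
$$x=\bar x-\epsilon\nabla u_\theta(\bar x),\qquad f_\theta(x)=u_\theta(\bar x)-\frac\epsilon2\|\nabla u_\theta(\bar x)\|^2.\tag{17}$$
By (15) and (17), the residual $r(\bar x)=\eta(\bar x)-f_\theta(x)$ satisfies, almost everywhere,
$$r=w-\epsilon\langle\nabla u,\nabla w\rangle+\frac\epsilon2\|\nabla w\|^2.\tag{18}$$

Let $\tilde\mu=\mu+\epsilon\operatorname{div}(\mu\nabla u)$ and $\beta=1-\epsilon(pq+GS)>0$. Then $\int\tilde\mu=1$ and $\tilde\mu\ge\beta\mu$. Integrating (18) by parts and using $w+C_2h\ge0$ gives
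$$\int r\mu=\int w\tilde\mu+\frac\epsilon2\int\|\nabla w\|^2\mu\ge\beta\int|w|\mu+\frac\epsilon2\int\|\nabla w\|^2\mu-2C_2h.$$
Since $|r|\le1$, (18) and Young's inequality also give $r^2\le2|w|+(\epsilon+\epsilon^2G^2)\|\nabla w\|^2$. Consequently,
$$\mathcal E(f_\theta)\le C\Big(\int r\mu+2C_2h\Big).\tag{19}$$

**Step 4: summation.** Every coordinate of $\theta_t$ stays in $[0,1]$. The conditional mean increment of the sum of the coordinates is $\gamma\int r_t\mu$. Hence
$$\frac1T\sum_{t<T}\mathbb E\int r_t\mu\le\frac{n^p}{\gamma T}\le8h.$$
Average (19) over $t$ and take expectations. The exceptional event of Step 2 contributes $O(T^{-2})$, because $|r_t|\le1$. The resulting bound is $Ch$. ∎

## E Proof of Theorem 5

Suppose $\mathcal E(f_n)\to0$, and let $u_n(\bar x)=\min_x\{f_n(x)+\|x-\bar x\|^2/(2\epsilon)\}$. These functions take values in $[0,1]$, and $u_n-\|\cdot\|^2/(2\epsilon)$ is concave. A subsequence converges uniformly to a function $u$ with the same properties, and its gradients converge almost everywhere. Identity (17) holds for every predictor, so $u$ satisfies (15) almost everywhere. In particular, $u\ge\eta$.

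At almost every $\bar x$, concavity gives
$$u(\bar x-\epsilon\nabla u(\bar x))\le u(\bar x)-\frac\epsilon2\|\nabla u(\bar x)\|^2=\eta(\bar x).$$
Thus $\min u=\min\eta$, and any minimizer $x_0$ of $u$ also minimizes $\eta$.

Let $e$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $\nabla^2\eta(x_0)$. Put
$$v(s)=u(x_0+se)-u(x_0),\qquad a=\limsup_{s\downarrow0}\frac{2v(s)}{s^2}.$$
We have $v\ge0$ and $v(s)+v(-s)\le s^2/\epsilon$, so $a$ is finite. Since $u\ge\eta$, we also have $a\ge\lambda$.

The bound $\|\nabla u\|\le\sqrt{2(u-\eta)/\epsilon}$ holds almost everywhere, and its right side is continuous. By mollification, it also bounds the derivative of $u$ along every line. For almost every small $s>0$,
$$v'(s)\le s\sqrt{\frac{a-\lambda+o(1)}\epsilon}.$$
Integration gives $a\le\sqrt{(a-\lambda)/\epsilon}$. Therefore
$$\lambda\le a-\epsilon a^2\le\frac1{4\epsilon},$$
which contradicts the hypothesis. ∎
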